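\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L^2_N}
\newcommand{\bx}{\mathbf x}
\newcommand{\be}{\mathbf e}
\newcommand{\bz}{\mathbf z}
\newcommand{\br}{\mathbf r}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\Nb}{\overline N}

\title{A Short Proof of Robust Periodic Output Regulation\\
for Nonlinear Minimum Phase Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $C^2$, $T$-periodic plant in normal form, with relative degree one
and locally exponentially stable zero dynamics, controlled by a high-gain
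feedback and a bank of $n_o$ linear oscillators. Astolfi, Praly and Marconi
showed that, for large gain and suitable oscillator weights, the closed loop has
an exponentially stable periodic solution whose size and guaranteed local domain
of attraction do not depend on $n_o$. We give a short time-domain proof based on
two energy identities and one observability inequality. It covers all summable
weights that decay no faster than $\ell^{-2}$. When the oscillators are tuned to
the period, it improves the bound on the $L_2$ norm of the steady-state error
from order $n_o^{-1}$ to order $n_o^{-2}$, and it yields asymptotic regulation
for $n_o=\infty$. One hypothesis of the original statement has to be corrected:
the bounds on the plant must hold on a ball of zero-dynamics states which is
larger, by an explicit factor, than the ball of initial conditions. We show that
this factor is optimal.

\medskip\noindent
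\textbf{Keywords} Nonlinear output regulation $\cdot$ Repetitive control
$\cdot$ Minimum phase systems $\cdot$ Incremental stability
\end{abstract}

\section{Introduction}

A linear regulator removes a harmonic from the regulated output, robustly, when
it contains an oscillator at that frequency and stabilises the loop. This is the
internal model principle \cite{FW,Dav}. A nonlinear plant under periodic forcing
generally produces infinitely many harmonics. One can still cancel the first
$n_o$ of them with $n_o$ oscillators \cite{GP,APM15}, but one then needs to know
that the required gain does not blow up, and that the domain of attraction does
not collapse, as $n_o$ grows.

Astolfi, Praly and Marconi \cite{APM} established this uniformity for minimum
phase systems in normal form. Their proof constructs the periodic solution as a
fixed point in a function space, with a norm supplied by the Perron--Frobenius
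theorem. A separate analysis with two Lyapunov functions gives stability. The
uniform bound on the regulator state comes from an explicit transfer function,
estimated between consecutive resonances in a long technical lemma
\cite[Appendix~C]{APM}.

The purpose of this note is to prove the same result with much less work. After
a cut-off of the nonlinearities, we use only two facts about the linear part of
the loop.
\begin{enumerate}
\item It satisfies two exact \emph{energy identities}, in which $n_o$ does not
appear.
\item It satisfies an \emph{observability inequality} in a weak norm, with a
constant independent of $n_o$. This is Parseval's identity over one period of
the oscillators.
\end{enumerate}
Applied to the \emph{difference of two solutions}, these facts make the loop a
contraction, which gives existence and stability of the periodic solution at
once. Applied to the \emph{periodic solution and its time derivative}, they give
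all the uniform bounds. No transfer function is computed, and no result of
\cite{APM} is used.

As in \cite{APM}, the result is local in the plant state, the gain must be large,
and the rate of convergence may depend on $n_o$. Our statement differs from the
original one in three respects.
\begin{itemize}
\item The two monotonicity conditions on the weights are not needed.
\item With tuned oscillators, the $L_2$ norm of the error is $O(n_o^{-2})$ rather
than $O(n_o^{-1})$.
\item In \cite[Theorem~1]{APM} the bounds on the plant are printed for the same
box as the initial conditions, whereas the proof uses them on a larger box. Some
enlargement is necessary, and we work with the smallest possible one.
\end{itemize}

Section~\ref{sec:prob} describes the plants. Section~\ref{sec:main} states the
results and discusses earlier work. Section~\ref{sec:example} gives the example
showing that the enlargement is needed, and Section~\ref{sec:concl} concludes.
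The proofs are in the Appendix.

\paragraph{Notation.}
$\NN=\{0,1,\dots\}$, and $|\cdot|$ is the Euclidean norm or the induced operator
norm. For a $T$-periodic function $y$ we write $\|y\|^2=\int_0^T|y|^2dt$ and
$\|y\|_\infty=\sup_t|y(t)|$. We set
$\cS(a,b)=\{(x,e)\in\RR^n\times\RR:|x|\le a,\ |e|\le b\}$.

\section{Problem Statement}\label{sec:prob}

The plant is
\begin{equation}\label{plant}
\dot x=f(t,x,e),\qquad \dot e=q(t,x,e)+u,
\end{equation}
with unmeasured state $x\in\RR^n$, regulated output $e\in\RR$ and input
$u\in\RR$. The functions $f,q$ are $C^2$ and $T$-periodic in $t$, and
$f(t,0,0)=0$. We write $F(t)=\partial_xf(t,0,0)$.

The regulator has to work for a whole family of plants. As in \cite{APM}, we fix
positive numbers $\overline P,\underline P,\alpha$ and eight bounding functions
$\mathbf f,\mathbf f_e,\mathbf f_{xx},\mathbf f_{ex},\mathbf q,\mathbf q_e,
\mathbf q_x,\mathbf q_t$ of $(a,b)$, non-decreasing in each argument.

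\begin{definition}[Family $\F$]
We write $f\in\F(a,b)$ if, on $\RR\times\cS(a,b)$,
\[
|f|\le\mathbf f(a,b),\quad|\partial_ef|\le\mathbf f_e(a,b),\quad
|\partial^2_{xx}f|\le\mathbf f_{xx}(a,b),\quad
|\partial^2_{ex}f|\le\mathbf f_{ex}(a,b),
\]
and if there is a $T$-periodic $C^1$ symmetric matrix $P(t)$ with
\begin{equation}\label{lyap}
\underline PI\le P\le\overline PI,\qquad \dot P+PF+F^\top P\le-2\alpha P .
\end{equation}
\end{definition}

\begin{definition}[Family $\Q$]
We write $q\in\Q(a,b)$ if, on $\RR\times\cS(a,b)$,
\[
|q|\le\mathbf q(a,b),\quad|\partial_eq|\le\mathbf q_e(a,b),\quad
|\partial_xq|\le\mathbf q_x(a,b),\quad|\partial_tq|\le\mathbf q_t(a,b).
\]
\end{definition}

The number $\kappa:=(\overline P/\underline P)^{1/2}\ge1$ bounds the overshoot of
the linearised zero dynamics.

\section{Main Results}\label{sec:main}

\subsection{Internal-Model Based Regulator Design}

Fix $\widehat\omega>0$, let $\omega_\ell=\ell\widehat\omega$ for $\ell\in\NN$, and
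fix positive weights $n_{z\ell}$ such that
\begin{equation}\label{weights}
\Nb^2:=\sum_{\ell\ge0}n_{z\ell}<\infty,\qquad
\beta:=\inf_{\ell\ge0}\,(1+\omega_\ell^2)\,n_{z\ell}>0 .
\end{equation}
The weights of \cite{APM} qualify: condition (7a) there is summability, and (7d)
gives $\ell^2n_{z\ell}\ge n_{z1}$ for $\ell\ge1$, so that
$\beta\ge\min\{n_{z0},\widehat\omega^2n_{z1}\}$. We do not assume (7b) or (7c).

The regulator of \cite{APM}, with gains $\sigma>0$ and $\mu\ge1$, is
\begin{equation}\label{reg}
\dot z=\Phi z-(\Phi+\sigma I)Me,\qquad u=-\sigma e+\mu M^\top N(z-Me).
\end{equation}
Its state is $z=(z_0,\dots,z_{n_o})$, with $z_0\in\RR$ and $z_\ell\in\RR^2$ for
$\ell\ge1$. The matrices $\Phi,N$ are block diagonal and $M$ is a column. Their
blocks are $\Phi_0=0$, $N_0=n_{z0}$, $M_0=1$ and, for $\ell\ge1$,
\[
\Phi_\ell=\begin{pmatrix}0&\omega_\ell\\-\omega_\ell&0\end{pmatrix},\qquad
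N_\ell=n_{z\ell}I_2,\qquad M_\ell=\begin{pmatrix}1\\0\end{pmatrix}.
\]
We write $|z|_N=(z^\top Nz)^{1/2}$. Note that $|M|_N\le\Nb$ and $|NM|\le\Nb^2$.

\subsection{Approximate Regulation}

\begin{theorem}\label{thm1}
Let the data of Section~\ref{sec:prob} be given and assume \eqref{weights}. There
exist $\bx,\be,\bz,\psi_1,\psi_x,\psi_2>0$ and, for each $\mu\ge1$, a number
$\sigma^\star>0$ with the following property. For every $\sigma>\sigma^\star$,
$n_o\in\NN$, $\br\in[2\bx,2\kappa\bx]$, $f\in\F(\br,2\be)$ and
$q\in\Q(\br,2\be)$:
\begin{enumerate}
\item[1)] The closed loop \eqref{plant}, \eqref{reg} has a $T$-periodic $C^2$
solution $(x_p,e_p,z_p)$ with
\[
\|x_p\|_\infty\le\bx,\qquad\|e_p\|_\infty\le\be,\qquad\sup_t|z_p(t)|_N\le\bz .
\]
It is locally exponentially stable, and its domain of attraction contains
\[
\cN=\{(x,e,z):\ |x|\le\br/\kappa,\ |e|\le2\be,\ |z|_N\le2\bz\}.
\]
\item[2)] $\|e_p\|_\infty\le\psi_1/\sigma$ and $\|x_p\|_\infty\le\psi_x/\sigma$.
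\item[3)] If $0\le\ell\le n_o$ and $\omega_\ell$ is an integer multiple of
$2\pi/T$, then
\begin{equation}\label{block}
\int_0^T\cos(\omega_\ell t)\,e_p(t)\,dt=\int_0^T\sin(\omega_\ell t)\,e_p(t)\,dt=0 .
\end{equation}
\item[4)] If $\widehat\omega=2\pi/T$, then \eqref{block} holds for all
$\ell\le n_o$, and
\[
\int_0^T|e_p(t)|^2dt\le\frac{\psi_2}{(n_o+1)^4}\le\frac{\psi_2}{(n_o+1)^2}.
\]
\end{enumerate}
\end{theorem}

All constants are explicit. The numbers $\bx,\be,\psi_1,\psi_x,\psi_2$ depend only
on the data of Section~\ref{sec:prob}. The number $\bz$ depends also on
$\widehat\omega,\Nb,\beta$, and $\sigma^\star$ on these and on $\mu$.

The choice $\br=2\kappa\bx$ gives every conclusion of \cite[Theorem~1]{APM},
including its set $\{|x|\le2\bx,\ |e|\le2\be,\ |z|_N\le2\bz\}$ of initial
conditions. It requires the bounds on $\cS(2\kappa\bx,2\be)$. This is less than
what the proof in \cite[Appendix~A.4]{APM} uses, namely the bounds on a box
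containing $\cS((3\sqrt2\kappa+2)\bx,6\be)$.

The choice $\br=2\bx$ is the hypothesis as printed in \cite{APM}. It gives the
same conclusions, except that the initial $x$ is restricted to
$|x|\le2\bx/\kappa$. For $\kappa=1$ the two choices coincide. For $\kappa>1$ the
printed hypothesis does not imply the printed domain of attraction, as
Section~\ref{sec:example} shows.

\subsection{Exact Regulation}

Now let $n_o=\infty$, and let $\cL$ be the Hilbert space of sequences
$z=(z_\ell)_{\ell\in\NN}$ with $|z|_N<\infty$. Since $\Phi$ is unbounded, a
solution is understood as a continuous function with values in
$\RR^n\times\RR\times\cL$ which satisfies \eqref{plant}, \eqref{reg} component by
component.

\begin{theorem}\label{thm2}
In the setting of Theorem~\ref{thm1}, let $\widehat\omega=2\pi/T$ and
$n_o=\infty$, and keep the constants constructed in its proof. There is
$\sigma^\star_\infty<\sigma^\star$ such that, for $\sigma>\sigma^\star_\infty$ and
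$\br,f,q$ as in Theorem~\ref{thm1}, every solution starting in $\cN$ exists for
all future times, is bounded in $\RR^n\times\RR\times\cL$, and satisfies
$x(t)\to0$ and $e(t)\to0$.
\end{theorem}

This is \cite[Theorem~2]{APM}, with the same correction of the box. We keep the
strict inequality $\sigma^\star_\infty<\sigma^\star$ only to match that statement.
Both theorems are proved above one common threshold, and $\sigma^\star$ can be any
larger number.

\subsection{Literature Review}

The individual tools of the proof are known. What is new, to our knowledge, is the
way they are combined to give estimates uniform in $n_o$.
\begin{itemize}
\item \emph{Harmonic internal models.} The closest work is \cite{APM}, preceded by
\cite{APM15,APM19}. From \cite{APM} we take the regulator, the coordinate
$z-Me$, the passivity of the oscillator bank, and the use of a sum of three
quadratic terms as a Lyapunov function. For Theorem~\ref{thm2} we also follow it
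in building the steady state from Fourier coefficients and concluding with
Barbalat's lemma. The blocking property \eqref{block} goes back to
\cite{GP,APM15}.
\item \emph{Contraction.} It is classical that a periodic contracting system has an
attractive periodic solution; see \cite{PPWN} on the work of Demidovich.
Incremental passivity is used for regulation in \cite{PM}, and contraction is used
for harmonic regulation in \cite{GAAM,HDST}. In \cite{HDST} the constant in the
$L_2$ estimate depends on the number of oscillators, as its authors point out.
Cutting off a nonlinear remainder is a standard device of invariant manifold
theory.
\item \emph{Observability and damping.} Lemma~\ref{lem:obs} and its use to obtain
decay follow the method of Haraux \cite{Har} and of Ammari and Tucsnak \cite{AT},
which compares a damped system with the undamped one. Observability in a weakened
norm is studied in \cite{CPSST}. For weakly damped linear systems, periodic
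solutions are bounded at the price of time derivatives of the forcing in
\cite{GMW,LR}. The same trade appears in Proposition~\ref{prop:bounds}, where we
prove the one-derivative estimate that we need directly.
\end{itemize}

\section{Example}\label{sec:example}

We show that the ratio $\kappa$, between the radius on which $f$ is constrained
and the radius of the initial conditions, cannot be replaced by any $c$ with
$1\le c<\kappa$. Choose $\Omega>0$ so large that
$c':=\kappa\exp(-\alpha\pi/(2\Omega))>c$, and let
\[
A=\begin{pmatrix}-\alpha&\kappa\Omega\\-\Omega/\kappa&-\alpha\end{pmatrix},\qquad
P=\underline P\begin{pmatrix}1&0\\0&\kappa^2\end{pmatrix},
\qquad\text{so that}\quad PA+A^\top P=-2\alpha P .
\]
Take $q=1$ and the bounding functions $\mathbf f(a,b)=|A|a$, $\mathbf q=1$, the
other six being zero. Let $\rho>0$ be arbitrary. The solution of $\dot x=Ax$ from
$(0,\rho)$ is $\rho\exp(-\alpha t)(\kappa\sin\Omega t,\cos\Omega t)$, and it passes
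through $p=(c'\rho,0)$. Let $\chi:\RR^2\to[0,1]$ be smooth, equal to $1$ for
$|x|\le c\rho$, and zero only at $p$. Then $f=\chi(x)Ax$ belongs to $\F(c\rho,b)$
for every $b$. The solution of $\dot x=f$ from $(0,\rho)$ follows the same orbit
and converges to $p$, whatever the regulator does.

With $\rho=2\bx$, this solution does not approach any $x_p$ with
$\|x_p\|_\infty\le\bx$. The case $c=1$ is the combination of hypothesis and
conclusion printed in \cite{APM}.

\section{Conclusions}\label{sec:concl}

For the minimum phase plants of Section~\ref{sec:prob}, uniformity in the number
of oscillators follows from energy balance and Parseval's identity. The lower
bound on the weights in \eqref{weights} has a simple role: it lets one time
derivative compensate for the weakness of the observed norm. The argument relies
on the normal form and on the stability of the zero dynamics, and we make no claim
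for plants without this structure.

\appendix

\section{Proof of Theorem~\ref{thm1}}

\subsection{Preliminaries}

Dividing $P$ by $\underline P$, we may assume $I\le P\le\kappa^2I$. Let $L\ge1$
bound the eight bounding functions at $(1,1)$, and let $\gamma=2\kappa L/\alpha$.
Choose $\be>0$ so small that, with $\bx:=\gamma\be$,
\begin{equation}\label{small}
2\kappa\bx+2\be\le\min\{1,\ \alpha/(4\kappa L)\}.
\end{equation}
On $\cS:=\cS(\br,2\be)\subset\cS(1,1)$, the eight quantities in the definitions of
$\F$ and $\Q$ are at most $L$. Hence $g:=f-F(t)x$ satisfies, on $\cS$,
\begin{equation}\label{gbound}
|\partial_xg|\le L(|x|+|e|)\le\alpha/(4\kappa),\qquad|\partial_eg|\le L .
\end{equation}
Let $\Pi$ be the nearest-point projection onto $\cS$. It acts separately on $x$
and on $e$, and is $1$-Lipschitz in each. Define
\[
\bar f(t,x,e)=F(t)x+g(t,\Pi(x,e)),\qquad\bar q(t,x,e)=q(t,\Pi(x,e)).
\]
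Replace $f,q$ by $\bar f,\bar q$ and put $\zeta=z-Me$. The closed loop becomes
\begin{equation}\label{xsys}
\dot x=\bar f(t,x,e),\qquad v=\bar q(t,x,e),
\end{equation}
\begin{equation}\label{lin}
\dot e=-\sigma e+w,\qquad\dot\zeta=\Phi\zeta-Mw,\qquad
w=v+\eta,\qquad\eta=\mu M^\top N\zeta .
\end{equation}
We call \eqref{xsys}, \eqref{lin} the \emph{cut-off loop}. It is globally
Lipschitz, so its solutions exist for all time. It satisfies $|v|\le L$, and it
coincides with the true loop for $(x,e)\in\cS$. A tilde will denote the difference
of a quantity along two solutions.

\begin{lemma}\label{lem:x}
For two solutions of $\dot x=\bar f(t,x,e)$ with any continuous inputs $e$, the
function $W=\tilde x^\top P\tilde x$ satisfies
$\dot W\le-\alpha(W-\gamma^2\tilde e^2)$. In particular, comparing with
$(x,e)=(0,0)$,
\begin{equation}\label{iss}
\tfrac{d}{dt}\,x^\top Px\le-\alpha\,(x^\top Px-\gamma^2e^2).
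\end{equation}
\end{lemma}

\begin{proof}
We have $|\tilde x|\le\sqrt W$ and $|P\tilde x|\le\kappa\sqrt W$. By \eqref{lyap},
\eqref{gbound} and the convexity of $\cS$,
\[
\dot W\le-2\alpha W+2\kappa\sqrt W\Big(\frac{\alpha}{4\kappa}\sqrt W+L|\tilde e|\Big)
=-\tfrac32\alpha W+\alpha\gamma\sqrt W|\tilde e|
\le-\alpha W+\alpha\gamma^2\tilde e^2 .\qedhere
\]
\end{proof}

\subsection{Study of the System \eqref{lin}}

Here \eqref{lin} is a linear time-invariant system with an arbitrary continuous
input $v$. Since $N\Phi$ is skew-symmetric,
$\frac d{dt}\mu|\zeta|_N^2=-2w\eta$. Also
$\frac d{dt}\sigma e^2=2(\sigma e)\dot e$. Squaring $v=w-\eta$ and
$w=\dot e+\sigma e$ turns these into the energy identities
\begin{equation}\label{energy}
\frac d{dt}\,\mu|\zeta|_N^2=v^2-w^2-\eta^2,\qquad
\frac d{dt}\,\sigma e^2=w^2-\dot e^2-\sigma^2e^2 .
\end{equation}

\begin{lemma}\label{lem:obs}
Let $\tau=2\pi/\widehat\omega$ and $K=4(1+\tau^2\Nb^4)/\tau$. For all $n_o\in\NN$
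and $\mu\ge1$, every solution of \eqref{lin} satisfies
\[
|N\zeta(t)|^2\le K\int_t^{t+\tau}(w^2+\eta^2)\,ds .
\]
\end{lemma}

\begin{proof}
Let $p(s)=M^\top N\exp(\Phi s)\zeta(t)$. This is a trigonometric polynomial of
period $\tau$. Its mean is $n_{z0}\zeta_0(t)$, and its $\ell$-th cosine and sine
coefficients are the two entries of $n_{z\ell}\zeta_\ell(t)$. By Parseval's
identity, $\int_0^\tau p^2\ge\frac\tau2|N\zeta(t)|^2$. On the other hand,
variation of constants gives
\[
p(s)=\frac{\eta(t+s)}\mu+\int_0^s\Big(\sum_{\ell=0}^{n_o}n_{z\ell}
\cos\omega_\ell(s-s')\Big)w(t+s')\,ds' .
\]
The sum is at most $\Nb^2$ in absolute value. Thus
$p(s)^2\le2\eta(t+s)^2+2\tau\Nb^4\int_t^{t+\tau}w^2$ for $s\in[0,\tau]$, and it
remains to integrate in $s$.
\end{proof}

The norm $|N\zeta|$ is weaker than $|\zeta|_N$. By the definition of $\beta$, the
loss is recovered by one factor $\Phi$:
\begin{equation}\label{interp}
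\beta|\zeta|_N^2\le\sum_\ell(1+\omega_\ell^2)\,n_{z\ell}^2|\zeta_\ell|^2
=|N\zeta|^2+|N\Phi\zeta|^2 .
\end{equation}

\subsection{Existence and Exponential Stability of a Periodic Solution}

\begin{proposition}\label{prop:contr}
Let $h=(4L^2+1)/\alpha$ and assume
\begin{equation}\label{C1}\tag{C1}
\sigma^2\ge(4L^2+1)(1+\gamma^2).
\end{equation}
For any two solutions of the cut-off loop,
$V:=hW+\sigma\tilde e^2+2\mu|\tilde\zeta|_N^2$ satisfies
\begin{equation}\label{diss}
\dot V\le-D,\qquad D:=W+\tilde e^2+\tilde w^2+\tilde\eta^2 .
\end{equation}
For each $n_o\in\NN$, the cut-off loop has a globally exponentially stable
$T$-periodic solution.
\end{proposition}

\begin{proof}
The difference of the two solutions satisfies \eqref{lin} with input $\tilde v$,
and $\tilde v^2\le2L^2(W+\tilde e^2)$. By Lemma~\ref{lem:x} and \eqref{energy},
\[
\dot V\le-(4L^2+1)(W-\gamma^2\tilde e^2)+(\tilde w^2-\sigma^2\tilde e^2)
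+4L^2(W+\tilde e^2)-2\tilde w^2-2\tilde\eta^2 ,
\]
which is at most $-D$ by \eqref{C1}.

For fixed $n_o$ the norms $|\zeta|_N$ and $|N\zeta|$ are equivalent. So
Lemma~\ref{lem:obs} gives $V(s)\le c\,\big(D(s)+\int_s^{s+\tau}D\big)$, where $c$
may depend on $n_o$ but not on $s$ or on the solutions. Integrate over
$s\in[t,t+\tau]$ and use \eqref{diss}:
\[
\tau V(t+2\tau)\le c(1+\tau)\int_t^{t+2\tau}D\,ds
\le c(1+\tau)\big(V(t)-V(t+2\tau)\big).
\]
Thus $V$ is non-increasing and $V(t+2\tau)\le\lambda V(t)$ with a fixed
$\lambda<1$. Any two solutions therefore approach each other exponentially.

At the times $kT$, $k\in\NN$, the quantity $\sqrt V$ is one and the same norm of
their difference. Hence, for $kT\ge2\tau$, the $k$-th iterate of the period map is
a strict contraction. Its unique fixed point is also fixed by the period map, and
gives the periodic solution.
\end{proof}

\subsection{Bounds on the Periodic Solution}

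Define the following constants, which do not depend on $n_o$, $\sigma$ or $\mu$:
\[
\psi_1=\sqrt{L^2+6TL^3},\qquad\psi_x=\gamma\psi_1,\qquad
\bzeta=\frac{4L^2\sqrt{K(T+\tau)}+\Nb^2\psi_1}{\sqrt\beta},\qquad
\bz=\bzeta+\Nb\be .
\]
A $T$-periodic $C^1$ scalar function $y$ satisfies
\begin{equation}\label{sob}
\|y\|_\infty^2\le\|y\|^2/T+2\|y\|\,\|\dot y\| ,
\end{equation}
as one sees by integrating $2y\dot y$ from a point where $y^2$ equals its mean.

\begin{proposition}\label{prop:bounds}
Assume
\begin{equation}\label{C2}\tag{C2}
\sigma\ge(1+2T)L^2/\be^2 .
\end{equation}
Then a $T$-periodic solution $(x,e,\zeta)$ of the cut-off loop is a $C^2$ solution
of the true loop, and
\[
\|e\|_\infty\le\min\{\be,\psi_1/\sigma\},\qquad
\|x\|_\infty\le\gamma\|e\|_\infty,\qquad
\sup_t|\zeta(t)|_N\le\bzeta,\qquad\|\ddot e\|^2\le9TL^4 .
\]
\end{proposition}

\begin{proof}
\emph{The solution.} Integrating \eqref{energy} over a period gives
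\begin{equation}\label{bal0}
\sigma^2\|e\|^2+\|\dot e\|^2=\|w\|^2,\qquad\|w\|^2+\|\eta\|^2=\|v\|^2\le TL^2 .
\end{equation}
By \eqref{sob} and \eqref{C2}, which implies $\sigma\ge1$, we get
$\|e\|_\infty^2\le L^2/\sigma^2+2TL^2/\sigma\le\be^2$. At a maximum of $x^\top Px$
the left side of \eqref{iss} vanishes, so
$\|x\|_\infty\le\gamma\|e\|_\infty\le\bx$. Thus $(x,e)$ stays in the interior of
$\cS$. The solution therefore solves the true loop and is $C^2$.

\emph{Its derivative.} Now $v=q(t,x,e)$ is $C^1$, with
$|\dot v|\le L(1+L+|\dot e|)$. By \eqref{bal0}, $\|\dot v\|\le3\sqrt TL^2$. The pair
$(\dot e,\dot\zeta)$ is a periodic solution of \eqref{lin} with input $\dot v$, so
the same integration gives
\begin{equation}\label{bal1}
\sigma^2\|\dot e\|^2+\|\ddot e\|^2=\|\dot w\|^2,\qquad
\|\dot w\|^2+\|\dot\eta\|^2=\|\dot v\|^2\le9TL^4 .
\end{equation}
This bounds $\|\ddot e\|$ and, with \eqref{bal0} and \eqref{sob}, yields
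$\|w\|_\infty\le\psi_1$. At an extremum of $e$ we have $\sigma e=w$, so
$\|e\|_\infty\le\psi_1/\sigma$.

\emph{The regulator state.} An interval of length $\tau$ is covered by at most
$1+\tau/T$ periods. Lemma~\ref{lem:obs}, applied to $\zeta$ with \eqref{bal0} and
to $\dot\zeta$ with \eqref{bal1}, gives
\[
|N\zeta(t)|\le L\sqrt{K(T+\tau)},\qquad|N\dot\zeta(t)|\le3L^2\sqrt{K(T+\tau)} .
\]
Since $N\Phi\zeta=N\dot\zeta+NMw$, inequality \eqref{interp} yields
\[
\sqrt\beta\,|\zeta(t)|_N\le|N\zeta(t)|+|N\dot\zeta(t)|+\Nb^2\psi_1
\le\sqrt\beta\,\bzeta .\qedhere
\]
\end{proof}

\subsection{Domain of Attraction}

\begin{proposition}\label{prop:trap}
Assume \eqref{C1} and
\begin{equation}\label{C3}\tag{C3}
L+\mu\Nb\big(3\kappa\sqrt h\,\bx+3\sqrt\sigma\,\be+5\bz\big)\le2\sigma\be .
\end{equation}
Suppose that the cut-off loop has a solution with $|x_p|\le\bx$, $|e_p|\le\be$ and
$|\zeta_p|_N\le\bzeta$ at all times. Then any solution of the cut-off loop with
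$(x,e,z)(t_0)\in\cN$ is bounded and has $(x,e)\in\cS$ for all $t\ge t_0$. It is
therefore a solution of the true loop.
\end{proposition}

\begin{proof}
Compare the solution with $(x_p,e_p,\zeta_p)$. At time $t_0$ we have
$|\tilde x|\le3\bx$, $|\tilde e|\le3\be$ and
$|\tilde\zeta|_N\le2\bz+2\Nb\be+\bzeta\le4\bz$. By \eqref{diss},
\[
2\mu|\tilde\zeta(t)|_N^2\le V(t_0)\le9h\kappa^2\bx^2+9\sigma\be^2+32\mu\bz^2 ,
\]
so $|\zeta(t)|_N\le3\kappa\sqrt h\,\bx+3\sqrt\sigma\,\be+5\bz$. Then \eqref{C3} gives
$|w|\le L+\mu\Nb|\zeta|_N\le2\sigma\be$, and the equation $\dot e=-\sigma e+w$
preserves $|e|\le2\be$. Consequently $\gamma^2e^2\le4\bx^2\le\br^2$, and
\eqref{iss} preserves $x^\top Px\le\br^2$. This inequality holds at $t_0$ because
$|x(t_0)|\le\br/\kappa$, and it implies $|x|\le\br$.
\end{proof}

\subsection{Proof of Items 1)--4) of Theorem~\ref{thm1}}

Conditions \eqref{C1}--\eqref{C3} do not involve $n_o$, $\br$, $f$ or $q$, and they
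hold for all $\sigma$ above some $\sigma_0>0$. Set $\sigma^\star=\sigma_0+1$.

Let $(x_p,e_p,\zeta_p)$ be given by Proposition~\ref{prop:contr}, and let
$z_p=\zeta_p+Me_p$. Proposition~\ref{prop:bounds} gives the bounds in items 1)
and 2). The two loops coincide near the periodic orbit, so it is locally
exponentially stable for the true loop. By Proposition~\ref{prop:trap}, the
solutions of the true loop from $\cN$ are solutions of the cut-off loop, and so
they converge to it. This proves items 1) and 2).

For item 3), the $\ell$-th block of \eqref{reg} can be written as
\[
\frac d{dt}\big(\exp(-\Phi_\ell t)z_{p\ell}\big)
=-(\Phi_\ell+\sigma I)\exp(-\Phi_\ell t)M_\ell\,e_p .
\]
If $\omega_\ell$ is a multiple of $2\pi/T$, the left side has zero integral over a
period. The matrix $\Phi_\ell+\sigma I$ is invertible, and $\exp(-\Phi_\ell t)M_\ell$
equals $(\cos\omega_\ell t,\sin\omega_\ell t)^\top$ for $\ell\ge1$ and $1$ for
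$\ell=0$. This proves \eqref{block}.

For item 4), item 3) shows that $e_p$ has no harmonic of order at most $n_o$.
Parseval's identity and Proposition~\ref{prop:bounds} then give
\[
\|e_p\|^2\le\Big(\frac T{2\pi(n_o+1)}\Big)^4\|\ddot e_p\|^2
\le\frac{\psi_2}{(n_o+1)^4},\qquad\psi_2:=9TL^4\Big(\frac T{2\pi}\Big)^4 .
\]
This completes the proof of Theorem~\ref{thm1}.\hfill$\square$

\section{Proof of Theorem~\ref{thm2}}

\subsection{Preliminaries}

The rotations $\exp(\Phi t)$ form a strongly continuous group of isometries of
$\cL$, and $M\in\cL$. The $\zeta$-equation, read component by component, is
equivalent to
\[
\zeta(t)=\exp(\Phi(t-t_0))\zeta(t_0)-\int_{t_0}^t\exp(\Phi(t-s))Mw(s)\,ds .
\]
In this integral form the cut-off loop is globally Lipschitz and the true loop is
locally Lipschitz. Picard iteration gives global solutions of the former, and
Gronwall's lemma gives uniqueness for both.

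For each $\ell$ we have
$\frac d{dt}n_{z\ell}|\zeta_\ell|^2=-2w\,n_{z\ell}M_\ell^\top\zeta_\ell$. The series
of the right sides converges locally uniformly in $t$, since its tail beyond $m$
is at most $2|w|\,|\zeta|_N(\sum_{\ell>m}n_{z\ell})^{1/2}$. Hence \eqref{energy}
holds for $n_o=\infty$. So do \eqref{diss} and Proposition~\ref{prop:trap}, whose
proofs do not otherwise use the dimension.

\subsection{Stability Analysis}

Take $\sigma^\star_\infty=\sigma_0$. Let $y(t)=-q(t,0,0)$, and define $\zeta^*$ by
letting $\mu n_{z0}\zeta_0^*$ be the mean of $y$ and $\mu n_{z\ell}\zeta^*_\ell$ its
$\ell$-th pair of cosine and sine coefficients. By \eqref{interp} and Parseval's
identity,
\[
\beta|\zeta^*|_N^2\le\tfrac2T\big(\|y\|^2+\|\dot y\|^2\big)\le4L^2\le\beta\bzeta^2 ,
\]
where the last step uses $K(T+\tau)\ge4$. The $C^1$ function $y$ is the sum of its
Fourier series, that is, $\mu M^\top N\exp(\Phi t)\zeta^*=y(t)$. Therefore
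$(0,0,\exp(\Phi t)\zeta^*)$ is a solution of the cut-off loop, with $w=0$, and it
meets the hypothesis of Proposition~\ref{prop:trap}.

It follows that every solution from $\cN$ is global and bounded, and stays in
$\cS$. By \eqref{diss}, $\int_{t_0}^\infty(|x|^2+e^2)\,dt\le V(t_0)$. Since
$|\dot x|\le L$ and $|\dot e|\le4\sigma\be$, the integrand is uniformly continuous,
and it tends to zero by Barbalat's lemma.\hfill$\square$

\end{document}
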